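\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\title{M-estimation from pooled data in sampling procedures\\ with arbitrarily many stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallik, Banerjee and Michailidis proved general rate and limit theorems for two-stage M-estimates whose criterion process is independent of the first stage estimate. We remove the independence assumption. The criterion and the nuisance estimates may use all the data, and the design may be revised after every observation. If the sum of the conditional laws of the observations is dominated by a fixed measure, a modulus of continuity for independent data gives the rate of convergence, with no entropy condition and no logarithmic loss. For local parameters we couple the pooled sample with a non-adaptive Poisson sample and bound the error for all classes of functions at once. Gaussian and non-Gaussian limits then transfer in the same way. As applications, we confirm the pooling conjecture of the above authors for change-point estimation and inverse isotonic regression, and find the limit laws in both problems when the number of stages grows.
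\end{abstract}

\section{Introduction}\label{intro}

An experimenter who controls the covariates can often estimate a parameter $d_0$ at a faster rate by spending the budget in stages \citep{LBM09,TBM11}. The procedures studied here have the following form.
\begin{enumerate}
\item Draw a batch of design points from a distribution chosen in the light of the data so far, and record the responses.
\item Re-estimate $d_0$ and the nuisance parameters from all available data. Return to the first step until the budget is spent.
\end{enumerate}

\citet{MBM14}, henceforth MBM, developed a general theory for two stages. Their main theorem derives the rate of convergence from a curvature bound and a modulus of continuity. It assumes that the first stage estimate is independent of the criterion process, so the first stage data cannot be reused in the final criterion. Their concluding section leaves three matters open: pooling the data, letting the number of stages grow, and Poisson limits. On the first, they conjecture that pooling does not change the asymptotics for a local parameter. The other work closest to ours falls into four groups.

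\noindent
(1) Maximal inequalities for martingales yield rates under conditions on bracketing or partitioning entropy \citep{vdG00,N00,B21} or on sequential complexities \citep{RST15}. Such conditions are not implied by a modulus of continuity for independent data.

\noindent
(2) If \emph{each} of $n$ conditional laws has density at most $C$ with respect to a fixed probability measure, the coupling of \citet{HRS24} bounds the empirical process by a Rademacher average over about $Cn\log n$ independent points; see \citet{BRS24}. The logarithm rules out exact rates, and hence limit laws.

\noindent
(3) Asymptotic normality of M-estimates under adaptive sampling is treated by \citet{ZJM21}, \citet{KB26} and \citet{L26}, and Gaussian couplings of martingales by \citet{CMU22}.

\noindent
(4) \citet[Section 12]{Y19} compares martingales whose total compensators are ordered. His result is for quasi-left continuous martingales in UMD spaces, which excludes both discrete time and general supremum norms. \citet{E26} has completion theorems that dominate a martingale in convex order under a deterministic bound on predictable parameters.

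Once the data are pooled, conditioning on the earlier stages no longer leaves an i.i.d.\ criterion. We work instead with the sum $A_n$ of the conditional laws of the observations. Theorem \ref{th:rate} gives the rate whenever $A_n$ is bounded by a fixed measure, and it contains the main theorem of MBM. Theorem \ref{th:tight} gives tightness and Gaussian limits under the same bound. Theorem \ref{th:couple} goes beyond one-sided comparison: when $A_n$ is locally close to a fixed measure, the local criterion process is uniformly close to that of a non-adaptive sample, whatever the limit of the latter may be. We apply these results to (i) a change-point model (Section \ref{sec:cp}) and (ii) inverse isotonic regression, including a fully sequential design (Section \ref{sec:iso}).

\section{Problem formulation and general results}\label{sec:gen}

Let $V_1,\dots,V_n$ take values in a standard Borel space $\mathcal V$ and be adapted to a filtration $(\A_i)_{i=0}^n$. Let $Q_i$ be the conditional law of $V_i$ given $\A_{i-1}$, and put
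\[
N_k=\sum_{i\le k}\delta_{V_i},\qquad A_k=\sum_{i\le k}Q_i .
\]
We call $A_n$ the \emph{cumulative design}. We write $\mu f=\int f\,d\mu$ and $\|\mu\|_\F=\sup_{f\in\F}|\mu f|$. All objects may depend on $n$.

Fix a Borel set $W\subset\mathcal V$ and a finite non-random measure $\Lambda$ on $W$. Inequalities between measures refer to their restrictions to $W$. Every class $\F$ below is assumed to consist of measurable functions vanishing outside $W$ and to have a $\Lambda$-integrable envelope. It is also assumed to be pointwise measurable, that is, to have a countable subclass from which every member is a pointwise sequential limit. Integrals against $A_n$ will be needed only on the event $\{A_n\le\Lambda\}$.

Let $\Pi_\nu$ denote a Poisson process with intensity $\nu$, that is, a Poisson$(\nu(W))$ number of i.i.d.\ points with law $\nu/\nu(W)$. For $q\ge1$, define
\[
\cR_q(\Lambda,\F)=\big(E\|\Pi_\Lambda-\Lambda\|_\F^q\big)^{1/q}.
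\]
This quantity involves independent data only. For example, let $k$ be a positive integer, $Z_j$ be i.i.d.\ with law $Q$, and $s_j$ be independent random signs. Then
\begin{equation}\label{eq:rad}
\cR_1(kQ,\F)\le 3E\sup_{f\in\F}\Big|\sum_{j\le k}s_jf(Z_j)\Big| .
\end{equation}
Indeed, symmetrization gives a signed sum with a Poisson$(2k)$ number $L$ of terms, which splits into at most $1+L/k$ blocks of size at most $k$.

Let $d\in\mathcal D$ be the parameter of interest and $\theta\in\Theta$ a nuisance parameter. The criterion and its compensator are
\[
\M_n(d,\theta)=N_nm_{d,\theta}+H(d,\theta),\qquad M_n(d,\theta)=A_nm_{d,\theta}+H(d,\theta),
\]
where $H$ is an arbitrary additional term, usually zero. We normalize the criterion to vanish at $d=d_0$. A minimizer $\hat d$ of $\M_n(\cdot,\hat\theta)$ over a possibly random set containing $d_0$ then satisfies $\M_n(\hat d,\hat\theta)\le0$. Let $c_0=e/(e-1)$.

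\begin{thm}\label{th:rate}
Let $\mathcal T\subset\mathcal D\times\Theta$ and $\rho:\mathcal D\to[0,\infty)$, and put $\F_\delta=\{m_{d,\theta}:(d,\theta)\in\mathcal T,\ \rho(d)<\delta\}$. Suppose that, for some $q\ge1$, $\alpha\in[0,2)$ and $\delta_n>0$,
\begin{equation}\label{eq:mod}
\cR_q(\Lambda,\F_\delta)\le\delta_n^{2-\alpha}\delta^\alpha\qquad\text{for all }\delta\ge\delta_n .
\end{equation}
Let $(\hat d,\hat\theta)$ depend on the data in any way, with $\rho(\hat d)$ measurable. Let $G$ be an event on which
\begin{itemize}
\item[(a)] $A_n\le\Lambda$ and $(\hat d,\hat\theta)\in\mathcal T$;
\item[(b)] $\M_n(\hat d,\hat\theta)\le0$ and $M_n(\hat d,\hat\theta)\ge\rho^2(\hat d)$.
\end{itemize}
Then, for all $x\ge1$,
\[
P\big(G,\ \rho(\hat d)\ge x\delta_n\big)\le\frac{(2^\alpha c_0)^q}{1-2^{-(2-\alpha)q}}\;x^{-(2-\alpha)q}.
\]
In particular, for fixed $q$ and $\alpha$, $\rho(\hat d)=O_p(\delta_n)$ if $P(G)\to1$.
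\end{thm}

The bound does not involve the number of stages. Condition \eqref{eq:mod} holds if $\cR_q(\Lambda,\F_\delta)\le\phi(\delta)$, where $\phi(\delta)/\delta^\alpha$ is non-increasing and $\phi(\delta_n)\le\delta_n^2$. Estimates that serve only to steer the design need not be included in $\theta$.

The proof, in Section \ref{pf:rate}, combines the usual peeling argument with the following inequality. The inequality rests on Le Cam's Poissonization device \citep[see][]{GZ90} and on a completion argument of the kind found in \citet{E26}.

\begin{prop}\label{pr:comp}
For every class $\F$ and every $q\ge1$,
\[
\big(E[\|N_n-A_n\|_\F^q;\ A_n\le\Lambda]\big)^{1/q}\le c_0\,\cR_q(\Lambda,\F).
\]
For $q=1$, the constant $c_0$ cannot be reduced.
\end{prop}

\begin{rmk}\label{rm:mbm}
Up to our measurability convention, Theorem 1 of MBM is the case of a single observation. In their notation, the population increments are at least $c_\tau\rho_n^2$, and the expected modulus at radius $u\ge1/r_n$ is $O(r_n^{\alpha-2}u^\alpha)$. Condition on their independent estimate $\hat\theta_n$. Let $V_1$ be the whole second stage sample, let $\Lambda$ be its law, and let $\mathcal T$ impose their restrictions $d\in\mathcal D_\theta$ and $\rho_n<\kappa_n$. Split the increment of their criterion into its mean $H$ and a centered part $m_{d,\theta}(V_1)$.

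By the triangle inequality, $\cR_1(\Lambda,\F_\delta)\le E\sup_{f\in\F_\delta}|f(V_1)|$, which is at most twice their modulus. Also, $H$ differs from their population increment by at most the modulus, so $H\ge c_\tau\rho_n^2/2$ once $r_n\rho_n$ is large. Theorem \ref{th:rate}, with $\rho^2=c_\tau\rho_n^2/2$ and $\delta_n\asymp1/r_n$, gives their conclusion.
\end{rmk}

\begin{rmk}\label{rm:nec}
The condition $A_n\le\Lambda$ cannot be weakened to $EA_n\le\Lambda$, as the bisection construction of \citet{L88} shows. Let $\epsilon_i$ be independent signs, $X_i=3/4-\sum_{j<i}2^{-j-2}\epsilon_j\in(1/2,1)$ and $V_i=(X_i,\epsilon_i)$. For $d\in[0,1]$, take
\[
\M_n(d)=\sum_{i\le n}\epsilon_i1(X_i\le d)+nd^2/4,\qquad \rho^2(d)=M_n(d)=nd^2/4 .
\]
For $\Lambda=EA_n$, Doob's inequality gives $\cR_2(\Lambda,\F_\delta)\le2\sqrt n$, so the theorem would yield $\hat d=O_p(n^{-1/4})$. But $X_i\le X_{n+1}$ exactly when $\epsilon_i=-1$, so $\M_n(X_{n+1})\le-n/4+o_p(n)$. Since $\M_n\ge0$ on $[0,1/2]$, we have $P(\hat d>1/2)\to1$.
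\end{rmk}

With the rate in hand, one studies a local process $h\mapsto N_nf_{n,h}$, $h\in\mathcal H$, where $f_{n,h}$ is a rescaled criterion function. The index $h$ may include nuisance coordinates, and the drift of the process is $A_nf_{n,h}$. The next result is the counterpart of Theorem 2 and Corollary 1 of MBM.

\begin{thm}\label{th:tight}
Let $\mathcal H$ be totally bounded under a semimetric $\tilde\rho$. Suppose that $P(A_n\le\Lambda_n)\to1$, that $\Lambda_nf_{n,h}^2=O(1)$ for each $h$, and that
\begin{equation}\label{eq:equi}
\cR_1\big(\Lambda_n,\{f_{n,h}-f_{n,h'}:\tilde\rho(h,h')<u_n\}\big)\to0\qquad\text{whenever }u_n\downarrow0 .
\end{equation}
Then $h\mapsto(N_n-A_n)f_{n,h}$ is asymptotically tight in $\ell^\infty(\mathcal H)$. Suppose further that, for all $h,h'$ and $t>0$,
\[
\Lambda_nf_{n,h}^21(|f_{n,h}|>t)\to0,\qquad\sum_{i\le n}\operatorname{Cov}_{Q_i}(f_{n,h},f_{n,h'})\stackrel{p}{\to}C(h,h'),
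\]
with $C$ non-random. Then the process converges weakly to a centered Gaussian process with covariance $C$.
\end{thm}

The proof is in Section \ref{pf:tight}. Entropy bounds are one way to check \eqref{eq:equi}, through \eqref{eq:rad}, but they are not required.

Condition \eqref{eq:equi} fails when the limit has jumps. For a local parameter, however, the functions $f_{n,h}$ are supported on a set $W$ that any single observation is unlikely to hit. In that case we can approximate the process without identifying its limit. For $\eta\in(0,1/2]$, let
\[
G_\eta=\Big\{(1-\eta)\Lambda\le A_n\le\Lambda,\quad\max_{i\le n}Q_i(W)\le\eta\Big\}.
\]

\begin{thm}\label{th:couple}
On an extension of the probability space there is a Poisson process $\Pi$ on $W$ with intensity $\Lambda$ such that, for every class $\F$ and every $q\ge1$,
\begin{equation}\label{eq:strong}
\Big(E\big[\|(N_n-A_n)-(\Pi-\Lambda)\|_\F^q;\ G_\eta\big]\Big)^{1/q}\le17\,\cR_q(\eta\Lambda,\F).
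\end{equation}
Moreover,
\begin{equation}\label{eq:tv}
P\big(G_\eta,\ N_n|_W\ne\Pi\big)\le2\eta\Lambda(W).
\end{equation}
\end{thm}

Thus the effect of adaptation is at most of the order of the fluctuations of an independent sample $\eta$ times as large. The proof is in Section \ref{pf:couple}. Its one-step coupling is classical, and \eqref{eq:tv} is in the tradition of \citet{LC60}, \citet{F74} and \citet{Br83}. The soft local times of \citet{PT15} are a related construction. The new assertion is \eqref{eq:strong}. It remains informative when $\eta\Lambda(W)\to\infty$, as can happen in cube root problems.

\begin{cor}\label{cor}
Let $\F_n=\{f_{n,h}:h\in\mathcal H\}$. Suppose that $P(G_{\eta_n})\to1$, $\cR_1(\eta_n\Lambda_n,\F_n)\to0$ and $\|A_n-\Lambda_n\|_{\F_n}\stackrel p\to0$. Then there are Poisson processes $\Pi_n$ with intensities $\Lambda_n$ such that
\[
\sup_{h\in\mathcal H}|N_nf_{n,h}-\Pi_nf_{n,h}|\stackrel p\to0 .
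\]
If also $P(A_{k_n}\le\eta_n\Lambda_n)\to1$ and $\|A_{k_n}\|_{\F_n}\stackrel p\to0$, the same holds after the first $k_n$ observations are discarded.
\end{cor}

The first assertion follows from \eqref{eq:strong} and Markov's inequality. The second follows from Proposition \ref{pr:comp}, applied to the first $k_n$ observations. Any weak limit of the non-adaptive process, in the uniform or in a Skorokhod topology, is therefore also the limit of the adaptive one. The second assertion is a general form of the pooling conjecture at the level of local processes.

\begin{rmk}
The orders in Theorem \ref{th:couple} cannot be improved in general. Take $n=1$, $\Lambda=Q_1|_W$ with mass $\eta$, $\F=\{1_W\}$ and $q=1$. Both bounds are $O(\eta^2)$, while under any coupling both left sides are at least $P(\Pi(W)\ge2)\asymp\eta^2$.
\end{rmk}

In applications, the results are used in the following order.
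\begin{enumerate}
\item Bound $A_n$ above by some $\Lambda$, and show that $A_n$ is close to $\Lambda$ near $d_0$. Only this step involves the sampling rule.
\item Bound the curvature and the modulus for independent data, and apply Theorem \ref{th:rate}.
\item Find the limit of the local process by Theorem \ref{th:tight} or Theorem \ref{th:couple}, and pass to its minimizer.
\end{enumerate}

\section{Change-point model with linear pieces}\label{sec:cp}

In this section and the next, $V_i=(X_i,Y_i)$ with $X_i\in[0,1]$ and $Y_i=r(X_i)+\epsilon_i$. Each error $\epsilon_i$ is independent of $(\A_{i-1},X_i)$, and the errors have a fixed common law with mean zero and variance $\sigma^2\in(0,\infty)$. Let $P_0$ be the law of $(X,Y)$ when $X$ is uniform on $[0,1]$. Then $dA_k/dP_0=a_k(x)$, the sum of the conditional densities of $X_1,\dots,X_k$.

Put $\psi_d(x)=1(x\le d)-1(x\le d_0)$. If $E[g^2(X,Y)\mid X=x]\le v^2$ for $|x-d_0|\le u$, then Doob's inequality on each side of $d_0$ gives
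\begin{equation}\label{eq:doob}
\cR_2\big(\lambda P_0,\{g\psi_d:|d-d_0|\le u\}\big)\le4v\sqrt{\lambda u}.
\end{equation}

We begin with the model that MBM use to motivate their conjecture. Let $r=\ell_1$ on $[0,d_0]$ and $r=\ell_2$ on $(d_0,1]$, where $d_0\in(0,1)$, the functions $\ell_1,\ell_2$ are affine, and $\Delta=\ell_2(d_0)-\ell_1(d_0)\ne0$. For a pair $\theta=(l_1,l_2)$ of affine functions, viewed as a point of $\R^4$, let
\[
g_\theta(x,y)=(y-l_1(x))^2-(y-l_2(x))^2 .
\]
Least squares estimation of $d$ corresponds to $m_{d,\theta}=g_\theta\psi_d$. Write $\theta_0=(\ell_1,\ell_2)$.

Choose a number of stages $K\ge2$, positive stage sizes $n_1,\dots,n_K$ with sum $n$, and lengths $1=w_1\ge\dots\ge w_K>0$. All of these may vary with $n$. Starting from $I_1=[0,1]$, stage $k$ runs as follows.
\begin{enumerate}
\item Draw $n_k$ covariates uniformly from $I_k$, and form any estimate $\hat\theta_k$ from the data so far.
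\item Let $\hat d_k$ be the smallest minimizer over $I_k$ of $\sum_im_{d,\hat\theta_k}(V_i)$, the sum running over stages $1$ to $k$.
\item If $k<K$, let $I_{k+1}$ be the closed subinterval of $I_k$ of length $w_{k+1}$ whose midpoint is closest to $\hat d_k$.
\end{enumerate}

Let $\lambda_k=\sum_{j\le k}n_j/w_j$. Let $(t_j)$ be a unit rate Poisson process on $\R$ with independent marks $e_j$ distributed as the errors, and set
\[
Z(h)=\sum_{0<t_j\le h}(\Delta^2+2\Delta e_j)+\sum_{h<t_j\le0}(\Delta^2-2\Delta e_j).
\]
Since $Z(h)\to\infty$ almost surely as $|h|\to\infty$, this process has a smallest minimizer $h^*$.

\begin{thm}\label{th:cp}
Suppose that the errors have a continuous distribution, that $\max_{k\le K}|\hat\theta_k-\theta_0|\stackrel p\to0$, and that
\begin{equation}\label{eq:cpcond}
\sum_{k<K}\frac1{\lambda_kw_{k+1}}\to0 .
\end{equation}
Then the law of $\lambda_K(\hat d_K-d_0)$ converges to that of $h^*$ in total variation.
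\end{thm}

The proof is in Section \ref{pf:cp}.

\medskip
\noindent{\it Two stages.} Take $K=2$, $n_1\sim pn$ with $p\in(0,1)$, and $w_2=n^{-\gamma}$ with $0<\gamma<1$. Then $\lambda_2\sim(1-p)n^{1+\gamma}$, and the lines may be estimated from the pooled data in any consistent way. The same proof, applied to the second stage observations alone, gives the same limit with $n_2/w_2\sim\lambda_2$ in place of $\lambda_2$. This confirms the conjecture in this model.

\medskip
\noindent{\it Many stages.} With stage sizes $n_k\sim n/K$ and $w_k=2^{1-k}$, condition \eqref{eq:cpcond} holds for every $K=o(\sqrt n)$. The compound Poisson limit, of the type found by \citet{LBM09} for a fixed number of stages, then holds at the rate $(2^K-1)n/K$.

\section{Inverse isotonic regression}\label{sec:iso}

Now let $r$ be non-decreasing on $[0,1]$, with $r(d_0)=t_0$ for a known level $t_0$ and some $d_0\in(0,1)$. Assume that $r'(d_0)$ exists and is positive. Let $g(x,y)=y-t_0$, and let $\hat d_k$ be the smallest minimizer over $[0,1]$ of
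\[
\M_k(d)=N_k(g\psi_d).
\]
Here $k$ counts observations. By the switching relation, $\hat d_k$ is the last design point at which the isotonic fit to the first $k$ observations lies below $t_0$, or $0$ if there is none.

Divide the $n$ observations into consecutive stages of non-random sizes, the largest being $b$. Let $k(i)$ be the number of observations made before the stage containing $i$. Given non-random lengths $w_i\in(0,1]$, draw $X_i$ uniformly from the subinterval $I_i$ of $[0,1]$ of length $w_i$ whose midpoint is closest to $\hat d_{k(i)}$. Put
\[
w=\min_{i\le n}w_i,\qquad\lambda=\sum_{i\le n}1/w_i .
\]
The intervals need not be nested, and some of them may miss $d_0$.

\begin{thm}\label{th:iso}
Suppose that one of the following holds.
\begin{itemize}
\item[(i)] There are two stages. The first has size $n_1\sim pn$ with $p\in(0,1)$, and $w_i=1$. The second has $w_i=w$, where $n^{1/3}w\to\infty$.
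\item[(ii)] $\lambda w^2/(b+\sqrt n\log^2n)\to\infty$.
\end{itemize}
Then, with $B$ a standard two-sided Brownian motion,
\[
\lambda^{1/3}(\hat d_n-d_0)\stackrel d\to\Big(\frac{4\sigma^2}{r'(d_0)^2}\Big)^{1/3}\argmin_h\{B(h)+h^2\}.
\]
\end{thm}

The proof is in Section \ref{pf:iso}. Case (i), with $w$ a multiple of $n_1^{-\gamma}$ and $0<\gamma<1/3$, is the design of MBM. The rate and the limit agree with those of their unpooled estimate, as conjectured.

Case (ii) includes the fully sequential design with $b=1$ and $w_i=i^{-\gamma}$, for every $\gamma\in(0,1/2)$. Here $\lambda\sim n^{1+\gamma}/(1+\gamma)$, so the exponent of the rate can approach $1/2$. The design of MBM keeps it below $4/9$. With $n^a$ stages of equal size, the same conclusion holds for $0<\gamma<\min(a,1/2)$.

\section{Conclusions}

\noindent{\it Scope.} The general theorems depend on the sampling rule through the cumulative design, and make no reference to stages. They need a dominating measure that is fixed in advance, or fixed after conditioning on a pilot sample. Rules that place each point at an exact data-dependent location, such as stochastic approximation, generally have no such measure. Remark \ref{rm:nec} shows that Theorem \ref{th:rate} can fail for rules of this kind.

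\medskip
\noindent{\it Rates in the examples.} Sections \ref{sec:cp} and \ref{sec:iso} give limit laws for ordinary M-estimates. We do not claim that their rates are the best available by any method. Purpose-built procedures reach the $\sqrt n$ rate at a smooth crossing and super-polynomial rates at a jump; see \citet{YBR25}.

\medskip
\noindent{\it The critical window.} In Section \ref{sec:iso}, lengths $w_i\asymp i^{-1/2}$ would be of the same order as the best possible estimation error. We do not expect the cumulative design to stabilize in that case, and we leave its limit law open.

\appendix
\section{Proofs}

For integrable random vectors, write $X\preceq Y$ if $E\Phi(X)\le E\Phi(Y)$ for every non-negative convex Lipschitz function $\Phi$. By monotone approximation, the inequality then holds for all finite non-negative convex $\Phi$. This order is preserved by linear maps and by mixing. Convexity gives three further facts.
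\begin{itemize}
\item[(C1)] $E[Y\mid\mathcal G]\preceq Y$ for any $\sigma$-field $\mathcal G$.
\item[(C2)] If $X_1\preceq Y$ and $X_2\preceq Y$, then $X_1+X_2\preceq2Y$, whatever the joint law of $(X_1,X_2)$.
\item[(C3)] If $X,Y\ge0$ are scalars, $X$ is stochastically smaller than $Y$, and $s$ is an independent sign, then $sX\preceq sY$.
\end{itemize}
Fix a finite vector $f$ of $\Lambda$-integrable functions vanishing outside $W$. For $\nu\le\Lambda$, let
\[
\Gamma_\nu=(\Pi_\nu-\nu)f,\qquad\Sigma_\nu=(\Pi_\nu-\Pi'_\nu)f,
\]
where $\Pi'_\nu$ is an independent copy of $\Pi_\nu$. By (C1), $\pm\Gamma_\nu\preceq\Sigma_\nu$. By (C1) and superposition, $\Gamma_\nu\preceq\Gamma_{\nu'}$ when $\nu\le\nu'$, so $\cR_q(\nu,\F)$ is monotone in $\nu$.

\subsection{Proof of Proposition \ref{pr:comp} and Theorem \ref{th:rate}}\label{pf:rate}

We first prove the form of the completion argument that we need.

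\begin{lem}\label{lm:acc}
Let $D_i$ be adapted random vectors, and let $\nu_i$ be predictable random measures on $W$ with $\sum_{i\le n}\nu_i\le\Lambda$. If $D_i\preceq\Gamma_{\nu_i}$ conditionally on the past for each $i$, then $\sum_iD_i\preceq\Gamma_\Lambda$. The same holds with $\Sigma$ in place of $\Gamma$.
\end{lem}

\begin{proof}
Let $\Phi$ be non-negative, convex and Lipschitz. As a function of $x$, $\Psi(x,\nu)=E\Phi(x+\Gamma_\nu)$ has the same properties, and $\Psi(x,\nu)\ge\Phi(x)$. Superposition gives $E\Psi(x+\Gamma_\nu,\nu')=\Psi(x,\nu+\nu')$.

Put $S_i=\sum_{j\le i}D_j$ and $\mu_i=\Lambda-\sum_{j\le i}\nu_j$. Since $S_{i-1}$, $\nu_i$ and $\mu_i$ are known at time $i-1$, the conditional expectation of $\Psi(S_i,\mu_i)$ at that time is at most $\Psi(S_{i-1},\mu_{i-1})$. Hence $E\Phi(S_n)\le E\Psi(S_n,\mu_n)\le\Psi(0,\Lambda)$. The proof for $\Sigma$ is identical.
\end{proof}

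\begin{proof}[Proof of Proposition \ref{pr:comp}]
Let $Q$ be a probability measure with $Q|_W\le\Lambda$. Let $Z_j$ be i.i.d.\ with law $Q$, and let $L$ be an independent Poisson$(1)$ variable. Since $E(L-1)^+=e^{-1}$,
\[
E\Big[\sum_{j\le L}f(Z_j)-Qf\ \Big|\ Z_1\Big]=(1-e^{-1})\big(f(Z_1)-Qf\big).
\]
By (C1), $(f(Z_1)-Qf)/c_0\preceq\Gamma_{Q|_W}$.

The indicators $\chi_i=1(A_i\le\Lambda)$ are predictable and non-increasing in $i$. So the measures $\nu_i=\chi_iQ_i|_W$ have sum at most $\Lambda$, and Lemma \ref{lm:acc} gives
\[
\sum_{i\le n}\chi_i\big(f(V_i)-Q_if\big)\preceq c_0\Gamma_\Lambda .
\]
On $\{A_n\le\Lambda\}$, the left side equals $(N_n-A_n)f$. Taking $\Phi(x)=\max_j|x_j|^q$ proves the inequality for finite classes. Monotone convergence extends it to countable classes. By dominated convergence, the suprema over $\F$ equal those over its countable subclass.

For sharpness, let $n=1$, let $\Lambda=Q_1$ be uniform on $[0,1]$, and let $\F$ consist of the indicators of $k$ equal cells. Then $\|N_1-A_1\|_\F=1-1/k$. By dominated convergence, $\cR_1(\Lambda,\F)\to P(L\ge1)=1/c_0$ as $k\to\infty$.
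\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Let $u_j=2^jx\delta_n$ for $j\ge0$. On $G\cap\{u_j\le\rho(\hat d)<2u_j\}$, we have $A_n\le\Lambda$ and
\[
\|N_n-A_n\|_{\F_{2u_j}}\ge M_n(\hat d,\hat\theta)-\M_n(\hat d,\hat\theta)\ge u_j^2 .
\]
By Markov's inequality, Proposition \ref{pr:comp} and \eqref{eq:mod}, this event has probability at most
\[
\big(c_0\delta_n^{2-\alpha}(2u_j)^\alpha u_j^{-2}\big)^q=(2^\alpha c_0)^q(2^jx)^{-(2-\alpha)q}.
\]
Summing over $j$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{th:tight}}\label{pf:tight}

Proposition \ref{pr:comp} and \eqref{eq:equi} show that the process is asymptotically uniformly $\tilde\rho$-equicontinuous in probability. Its marginals are tight by the same proposition, since $\cR_2(\Lambda_n,\{f_{n,h}\})^2=\Lambda_nf_{n,h}^2$. On a totally bounded index set, these two properties give asymptotic tightness \citep[Theorem 1.5.7]{VW96}.

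Let $f_n$ be a fixed finite linear combination of the $f_{n,h}$. It also satisfies $\Lambda_nf_n^21(|f_n|>t)\to0$ for all $t>0$. With $\chi_i=1(A_i\le\Lambda_n)$, the variables $D_i=\chi_i(f_n(V_i)-Q_if_n)$ are square integrable martingale differences. Their sum equals $(N_n-A_n)f_n$ with probability tending to one. The sum of their conditional variances converges in probability to the corresponding quadratic form in $C$.

For every $t>0$, $\chi_iQ_if_n^2\le t^2+\Lambda_nf_n^21(|f_n|>t)$. Thus $\max_i|\chi_iQ_if_n|$ is bounded by a non-random sequence tending to zero. For large $n$, therefore,
\[
\sum_iE\big[D_i^21(|D_i|>2t)\mid\A_{i-1}\big]\le4\Lambda_nf_n^21(|f_n|>t)\to0 .
\]
This conditional Lindeberg condition and the convergence of the conditional variances to a constant imply asymptotic normality \citep[Corollary 3.1 and the remarks following it]{HH80}. The Cram\'er--Wold device completes the proof. \qed

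\subsection{Proof of Theorem \ref{th:couple}}\label{pf:couple}

We replace each observation by a Poisson sample. The main step is to show that the resulting error is dominated by a Poisson sample of much smaller intensity.

\begin{lem}\label{lm:one}
Let $\nu\le\Lambda$ have mass $p\in(0,1/2]$, and let $Z_j$ be i.i.d.\ with law $\nu/p$. Let $J$ be independent of them, with
\[
P(J=1)=p-1+e^{-p},\qquad P(J=1-k)=e^{-p}p^k/k!\quad(k\ge2),
\]
and $J=0$ otherwise. Then $\sgn(J)\sum_{j\le|J|}f(Z_j)\preceq8\Sigma_{p\nu}$.
\end{lem}

\begin{proof}
Direct calculation gives $EJ=0$ and $P(J\ne0)=p(1-e^{-p})$. Let $U,U'$ be Poisson$(p^2)$ variables, independent of each other and of everything else. Concavity of $1-e^{-x}$ gives
\[
P(|J|\ge1)\le1-e^{-p^2}=P(U\ge1).
\]
For $k\ge2$, the Poisson tail bound gives
\[
P(|J|\ge2k-1)\le\frac{p^{2k}}{(2k)!}\le e^{-p^2}\frac{p^{2k}}{k!}\le P(U\ge k).
\]
Also, $P(|U-U'|\ge k)\ge2e^{-p^2}P(U\ge k)\ge P(U\ge k)$ for $k\ge1$. Hence, in the stochastic order,
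\begin{equation}\label{eq:st}
|J|\le_{\rm st}2U\le_{\rm st}2|U-U'| .
\end{equation}
With $\mu=Ef(Z_1)$, write the vector of interest as
\begin{equation}\label{eq:split}
\sgn(J)\sum_{j\le|J|}\big(f(Z_j)-\mu\big)+J\mu .
\end{equation}

Let $T_k=\sum_{j\le k}(f(Z_j)-f(Z'_j))$, where $(Z_j')$ is an independent copy of $(Z_j)$. These vectors are symmetric. They satisfy $T_k\preceq T_{k+1}$ by (C1) and $T_{2k}\preceq2T_k$ by (C2). By (C1) and symmetry, the first term of \eqref{eq:split} is dominated by $T_{|J|}$. By \eqref{eq:st},
\[
T_{|J|}\preceq T_{2U}\preceq2T_U\preceq4\Sigma_{p\nu}.
\]
The last step uses (C2), since $T_U$ is the difference of two vectors that each have the law of $\Gamma_{p\nu}$.

For the second term, let $J'$ be an independent copy of $J$ and $s$ an independent sign. By (C1)--(C3) and \eqref{eq:st},
\[
J\preceq J-J'\stackrel d=sJ-sJ'\preceq2s|J|\preceq4s|U-U'|\stackrel d=4(U-U').
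\]
Conditioning $\Sigma_{p\nu}$ on the numbers of points in its two Poisson processes shows that $(U-U')\mu\preceq\Sigma_{p\nu}$. So $J\mu\preceq4\Sigma_{p\nu}$. Applying (C2) to \eqref{eq:split} finishes the proof.
\end{proof}

\noindent{\it Construction.} Define the predictable quantities
\[
\chi_i=1\Big(A_i\le\Lambda,\ \max_{j\le i}Q_j(W)\le\eta\Big),\qquad\nu_i=\chi_iQ_i|_W,\qquad p_i=\nu_i(W).
\]
Then $p_i\le\eta$ and $\sum_{i\le n}\nu_i\le\Lambda$. Let $B_i=\chi_i1(V_i\in W)$. Adjoin i.i.d.\ uniform variables $\xi_1,\dots,\xi_{n+1}$ independent of $\A_n$, and let $\mathcal B_i=\A_{i\wedge n}\vee\sigma(\xi_1,\dots,\xi_i)$. The conditional law of $V_i$ given $\mathcal B_{i-1}$ is still $Q_i$.

For $i\le n$, use $\xi_i$ to generate a point measure $\pi_i$ as follows. If $B_i=0$, put $L_i=0$. If $B_i=1$, put $L_i=k$ with probability $e^{-p_i}p_i^{k-1}/k!$ for $k\ge1$, and $L_i=0$ with the remaining probability. If $L_i=0$, let $\pi_i=0$. Otherwise, let $\pi_i$ consist of $V_i$ and $L_i-1$ new independent points with law $\nu_i/p_i$. Given $\mathcal B_{i-1}$, $\pi_i$ is a Poisson process with intensity $\nu_i$.

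Finally, use $\xi_{n+1}$ to generate $\pi_{n+1}$, conditionally Poisson with intensity $\nu_{n+1}=\Lambda-\sum_{i\le n}\nu_i$. Put $\Pi=\sum_{i\le n+1}\pi_i$. For measurable $\varphi\ge0$, the sequence
\[
\exp\Big\{\sum_{i\le k}\big(\nu_i(1-e^{-\varphi})-\pi_i\varphi\big)\Big\},\qquad0\le k\le n+1,
\]
is a bounded martingale. Hence $Ee^{-\Pi\varphi}=\exp\{-\Lambda(1-e^{-\varphi})\}$, and $\Pi$ is a Poisson process with intensity $\Lambda$.

\medskip
\noindent{\it Error bounds.} Let $D_i=B_i\delta_{V_i}-\pi_i$. On $G_\eta$, all $\chi_i$ equal one, $\nu_{n+1}\le\eta\Lambda$, and
\begin{equation}\label{eq:dec}
(N_n-A_n)|_W-(\Pi-\Lambda)=\sum_{i\le n}D_i-(\pi_{n+1}-\nu_{n+1}).
\end{equation}
If $p_i=0$, then $D_i=0$ almost surely. Otherwise, given $\mathcal B_{i-1}$, the vector $D_if$ has the law in Lemma \ref{lm:one}, with $\nu=\nu_i$ and $J=B_i-L_i$. Since $\sum_{i\le n}p_i\nu_i\le\eta\Lambda$, Lemma \ref{lm:acc} gives
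\[
\sum_{i\le n}D_if\preceq8\Sigma_{\eta\Lambda}.
\]
Passing from finite classes to $\F$ as before, we find that $\|\sum_iD_i\|_\F$ has $L_q$ norm at most $16\cR_q(\eta\Lambda,\F)$. Conditioning on $\mathcal B_n$ and using the monotonicity of $\cR_q$, the last term of \eqref{eq:dec} contributes at most $\cR_q(\eta\Lambda,\F)$ on $G_\eta$. This proves \eqref{eq:strong}.

On $G_\eta$, the measures $N_n|_W$ and $\Pi$ can differ only if some $D_i\ne0$ or if $\pi_{n+1}\ne0$. The first event has probability at most $E\sum_ip_i^2\le\eta\Lambda(W)$. On $G_\eta$, the second has conditional probability at most $\eta\Lambda(W)$. This proves \eqref{eq:tv}. \qed

\subsection{Proof of Theorem \ref{th:cp}}\label{pf:cp}

The constants $c,C>0$ below do not depend on $n$ or $k$.

\medskip
\noindent{\it Rate at each stage.} The intervals are nested. So the cumulative design after stage $k$ is at most $\lambda_kP_0$, with equality on $I_k\times\R$. We have
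\[
E[g_{\theta_0}\mid X=x]\,\psi_d(x)=(\ell_2-\ell_1)^2(x)\,|\psi_d(x)| .
\]
The average of $(\ell_2-\ell_1)^2$ between $d_0$ and $d$ is positive and continuous in $d$, with limit $\Delta^2$ at $d_0$. It is therefore at least $2c$ for some $c>0$. Choose a closed ball $\Theta_0$ around $\theta_0$ on which $\sup_x|E[g_\theta-g_{\theta_0}\mid X=x]|\le c$. If $d_0,d\in I_k$ and $\theta\in\Theta_0$, the compensator of the stage $k$ criterion is at least $\rho^2(d):=c\lambda_k|d-d_0|$.

For $\theta\in\Theta_0$, $g_\theta$ is a linear combination of $1,x,x^2,y,xy$ with bounded coefficients. By \eqref{eq:doob}, $\cR_2(\lambda_kP_0,\F_\delta)\le C\delta$ for $\mathcal T=[0,1]\times\Theta_0$. Theorem \ref{th:rate}, with $q=2$, $\alpha=1$ and $\delta_n$ constant, yields
\begin{equation}\label{eq:cptail}
P\big(d_0\in I_k,\ \hat\theta_k\in\Theta_0,\ \lambda_k|\hat d_k-d_0|\ge x\big)\le C/x,\qquad x>0 .
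\end{equation}

Let $E_k$ be the event that $I_k$ contains all points of $[0,1]$ within $w_k/4$ of $d_0$. The event $E_1$ always holds. The interval $I_{k+1}$ contains all points of $I_k$ within $w_{k+1}/2$ of $\hat d_k$. So $E_k$ and $|\hat d_k-d_0|\le w_{k+1}/4$ together imply $E_{k+1}$. By \eqref{eq:cptail} and \eqref{eq:cpcond},
\[
P(E_K^c)\le P(\hat\theta_k\notin\Theta_0\text{ for some }k)+\sum_{k<K}\frac{4C}{\lambda_kw_{k+1}}\to0 .
\]
Another use of \eqref{eq:cptail} shows that $\hat h=\lambda_K(\hat d_K-d_0)=O_p(1)$.

\medskip
\noindent{\it Limit distribution.} Fix $T>0$. Let $W=\{(x,y):|x-d_0|\le T/\lambda_K\}$ and $\Lambda=\lambda_KP_0|_W$. Condition \eqref{eq:cpcond} implies $\lambda_Kw_K\to\infty$. For large $n$, therefore, $\Lambda(W)=2T$ and $A_n|_W=\Lambda$ on $E_K$. Moreover, $Q_i(W)\le2T/(\lambda_Kw_K)\to0$. By \eqref{eq:tv}, $N_n|_W=\Pi$ with probability tending to one.

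The points of $\Pi$ have the form $(x_j,r(x_j)+e_j)$ with $x_j=d_0+t_j/\lambda_K$, where $(t_j,e_j)$ is a marked unit rate Poisson process on $[-T,T]$. Extend it independently to $\R$, and use it to define $Z$. When $N_n|_W=\Pi$, the functions $\M_n(d_0+h/\lambda_K,\hat\theta_K)$ and $Z(h)$ are right-continuous step functions on the same partition of $[-T,T]$. Their difference tends to zero uniformly in probability. Indeed, $\hat\theta_K\stackrel p\to\theta_0$, $\max_j|x_j-d_0|\to0$ over these points, and the law of the marked process does not depend on $n$.

Since the error distribution is continuous, the finitely many levels of $Z$ on $[-T,T]$ are almost surely distinct. The two functions therefore have the same smallest minimizer on $[-T,T]$ with probability tending to one. It follows that
\[
P(\hat h\ne h^*)\le P(|\hat h|\ge T)+P(|h^*|\ge T)+o(1).
\]
This bounds the total variation distance. Let $n\to\infty$ and then $T\to\infty$. \qed

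\subsection{Proof of Theorem \ref{th:iso}}\label{pf:iso}

The assumptions on $r$ give $c|x-d_0|\le|r(x)-t_0|\le C|x-d_0|$ on $[0,1]$. We always have $a_k\le\lambda$, and the compensator of $\M_k$ is
\[
M_k(d)=\int_{d_0}^d(r(x)-t_0)\,a_k(x)\,dx .
\]
In both cases of the theorem, $\lambda w^2/(\sqrt n\log^2n)\to\infty$. Since $n\le\lambda\le n/w$, it follows that $w\ge n^{-1/2}$ and $\lambda\le n^{3/2}$ for large $n$. It also follows that $\lambda w^3\ge(\lambda w^2)^2/n\to\infty$.

\medskip
\noindent{\it Step 1: a crude uniform bound.} We use the dyadic argument of Rademacher and Menshov to show that
\begin{equation}\label{eq:Xi}
\Xi:=\max_{k\le n}\sup_d|\M_k(d)-M_k(d)|=O_p(\sqrt n\log n).
\end{equation}
Let $l^*=\lceil\log_2\lambda\rceil$. For $0\le l\le l^*$ and $\varphi\in\{g,|g|\}$, let $\Xi_l(\varphi)$ be the maximum of $|(N_k-A_k)\varphi1_I|$ over $k\le n$ and over the dyadic intervals $I\subset(0,1]$ of length $2^{-l}$. Doob's inequality gives
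\[
E\,\Xi_l(\varphi)^2\le4\sum_IE\,A_n(g^21_I)\le Cn .
\]
Any interval $(0,d]$ is a disjoint union of at most one dyadic interval of each level $l\le l^*$ and part of one interval $I$ of level $l^*$. That part contributes at most
\[
(N_n+A_n)|g|1_I\le\Xi_{l^*}(|g|)+C\lambda2^{-l^*}.
\]
Summing over the levels proves \eqref{eq:Xi}. Since $\M_k(\hat d_k)\le0$, we also have
\begin{equation}\label{eq:basic}
M_k(\hat d_k)\le\Xi\qquad\text{for all }k\le n .
\end{equation}

\medskip
\noindent{\it Step 2: the local rate.} Given $u>0$, let $G$ be the event that $|\hat d_n-d_0|\le u$ and that $a_n\ge\lambda/2$ on $[d_0-u,d_0+u]\cap[0,1]$. On $G$ we have $M_n(\hat d_n)\ge\rho^2(\hat d_n)$, where $\rho^2(d)=c\lambda(d-d_0)^2/4$. By \eqref{eq:doob}, $\cR_2(\lambda P_0,\F_\delta)\le C\lambda^{1/4}\delta^{1/2}$. Theorem \ref{th:rate}, with $q=2$, $\alpha=1/2$ and $\delta_n\asymp\lambda^{1/6}$, gives
\begin{equation}\label{eq:isotail}
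P\big(G,\ \lambda^{1/3}|\hat d_n-d_0|\ge x\big)\le Cx^{-3},\qquad x>0 .
\end{equation}

\medskip
\noindent{\it Step 3: the cumulative design stabilizes.} Let $I^*=[d_0-w/4,d_0+w/4]\cap[0,1]$. We claim that
\begin{equation}\label{eq:stab}
\inf_{x\in I^*}a_n(x)/\lambda\stackrel p\to1 .
\end{equation}
The interval $I_i$ contains every point of $[0,1]$ within $w/2$ of $\hat d_{k(i)}$. It therefore contains $I^*$ whenever $|\hat d_{k(i)}-d_0|\le w/4$.

In case (i), apply Step 2 to the first stage alone, with $u=1$. This gives $\hat d_{n_1}-d_0=O_p(n^{-1/3})=o_p(w)$. So $a_n=\lambda$ on $I^*$ with probability tending to one.

In case (ii), let $C_j=(d_0+jw/8,\ d_0+(j+1)w/8]$. For $2\le j\le8/w$, put
\[
S_j=\sum_{i\le n}\frac{1(\hat d_{k(i)}\in C_j)}{w_i}.
\]
Suppose that $S_j>0$, and let $k$ be the largest value of $k(i)$ among the nonzero terms. The nonzero terms with $i>k$ belong to one stage and contribute at most $b/w$. For each of the others, $i\le k$ and $I_i\supset C_{j-1}$. Hence $a_k\ge S_j-b/w$ on $C_{j-1}$. Since $\hat d_k\in C_j$, \eqref{eq:basic} gives
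\[
\Xi\ge\int_{C_{j-1}}(r(x)-t_0)\,a_k(x)\,dx\ge c(j-1)(w/8)^2(S_j-b/w).
\]
Summing over $j$, and using \eqref{eq:Xi} and (ii), we obtain
\[
\sum_{i\le n}\frac{1(\hat d_{k(i)}>d_0+w/4)}{w_i}=\sum_jS_j\le\frac{8b+C\,\Xi\log n}{w^2}=o_p(\lambda).
\]
The same argument applies to the left of $d_0$. On $I^*$, the difference $\lambda-a_n$ is at most the sum of these two quantities, which proves \eqref{eq:stab}.

If $a_n\ge\lambda/2$ on $I^*$, then $M_n(d)\ge c\lambda w^2/64$ for $d\in[0,1]\setminus I^*$. This lower bound exceeds $\Xi$ with probability tending to one. So \eqref{eq:basic} gives $P(\hat d_n\in I^*)\to1$, and \eqref{eq:isotail} with $u=w/4$ gives $\lambda^{1/3}(\hat d_n-d_0)=O_p(1)$.

\medskip
\noindent{\it Step 4: limit distribution.} Fix $T>0$. For $|h|\le T$, let
\[
f_{n,h}=\lambda^{-1/3}g\,\psi_{d_0+h\lambda^{-1/3}},\qquad W=\{(x,y):|x-d_0|\le T\lambda^{-1/3}\},\qquad\Lambda_n=\lambda P_0|_W .
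\]
Since $\lambda w^3\to\infty$, we have $W\subset I^*\times\R$ for large $n$, and $\max_iQ_i(W)\le2T/(\lambda^{1/3}w)\to0$. By \eqref{eq:stab}, $P(G_{\eta_n})\to1$ for some $\eta_n\to0$. By \eqref{eq:doob}, $\cR_2(\eta_n\Lambda_n,\F_n)=O(\sqrt{\eta_n})$. On $G_{\eta_n}$,
\[
\|A_n-\Lambda_n\|_{\F_n}\le\eta_n\lambda^{2/3}\int_{|x-d_0|\le T\lambda^{-1/3}}|r(x)-t_0|\,dx=O(\eta_n).
\]
Corollary \ref{cor} therefore allows us to replace $N_nf_{n,h}$ by $\Pi_nf_{n,h}$.

Split $g$ as $(y-r(x))+(r(x)-t_0)$. The first part gives a two-sided compound Poisson process with rate $\lambda^{2/3}$ and jumps distributed as $\lambda^{-1/3}\epsilon$. It converges weakly to $\sigma B$, by Donsker's theorem and the law of large numbers for the Poisson process. The mean of the second part converges uniformly to $r'(d_0)h^2/2$, and its fluctuations are uniformly $O_p(\lambda^{-1/3})$ by \eqref{eq:doob}. Thus $N_nf_{n,h}$ converges weakly, uniformly on compact sets, to $\sigma B(h)+r'(d_0)h^2/2$.

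This limit is continuous, tends to infinity with $|h|$, and has an almost surely unique minimizer. Since the minimizers $\lambda^{1/3}(\hat d_n-d_0)$ are tight, they converge in law to that minimizer \citep[Lemma 2.6 and Theorem 2.7]{KP90}. Brownian scaling by the factor $(2\sigma/r'(d_0))^{2/3}$ gives the stated form. \qed

\end{document}
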